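# Fairly Popular Matchings, Evictions, and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(A\cup B,E)$ be a bipartite graph with $m$ edges, strict preferences, and edge costs. Finding a min-cost popular matching in $G$ is NP-hard. Kavitha showed that the problem becomes tractable for *fairly popular* matchings, which are allowed to lose to any matching that occurs in no popular lottery.

We show that a much stronger guarantee is still tractable. Say that a rival matching *evicts* a vertex if it leaves that currently matched vertex unmatched. We consider the fairly popular matchings that lose no election when each evicted vertex of $A$ has two votes. They include all popular matchings, have unpopularity factor at most 2, and never lose to a matching that evicts no vertex of $A$. A min-cost such matching is found by one minimum cut in a network of size $O(m)$.

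More generally, give $s$ votes to evicted vertices of $A$ and $t$ votes to those of $B$, where $s,t\in\{1,2,\dots,\infty\}$. The problem is polynomial if one weight is 1 and the other is even or infinite, and is NP-hard otherwise.

We also describe the fairly popular matching polytope by $O(m)$ constraints in its original space. For polynomially bounded integer costs, we optimize over it in $m^{1+o(1)}$ expected time.

## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ in which each vertex orders its neighbors strictly and prefers any neighbor to being unmatched. All our results concern this model. The graph has $n$ vertices, $m$ edges, and no isolated vertex. A matching is *stable* if there is no edge that both endpoints prefer to their assignments. Stable matchings exist [8], and they all match the same vertices [9]. These vertices are called *stable* and the others *unstable*.

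For matchings $M$ and $N$, let $\phi(N,M)$ count the vertices that prefer $N$ to $M$, and put $\Delta(N,M)=\phi(N,M)-\phi(M,N)$. We say that $N$ *defeats* $M$ if $\Delta(N,M)>0$. A matching that nothing defeats is *popular*, and stable matchings have this property [10]. Popular matchings can be much cheaper than stable ones. However, a cheapest one is NP-hard to find [7], and their convex hull can have extension complexity $2^{\Omega(m/\log m)}$ [6].

Kavitha [16] recovered tractability by restricting the rivals. Extend $\Delta$ to lotteries over matchings by taking expectations. A lottery $\Pi$ is a *popular mixed matching* if $\Delta(\Pi,N)\ge0$ for all $N$ [19]. A matching is *supporting* if some popular mixed matching gives it positive probability.

**Definition 1 ([16]).** *A matching is* fairly popular *if no supporting matching defeats it.*

The main theorem of [16] says that a min-cost fairly popular matching can be found in polynomial time, and that the fairly popular matching polytope has a compact extended formulation. The formulation given there has size $O(mn)$.

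This relaxation ignores some serious rivals. Remark 1 in Section 4 gives an instance on $4k$ vertices whose unique min-cost fairly popular matching loses to a *perfect* matching by $3k-1$ votes to $k+1$. So nearly three quarters of the vertices want a change that leaves nobody without a partner. We ask whether such defeats can be excluded while the cost is still minimized exactly.

### 1.1 Our main results

Say that $N$ *evicts* a vertex if the vertex is matched in $M$ and unmatched in $N$. Let $\mathsf{ev}_A(N,M)$ and $\mathsf{ev}_B(N,M)$ count the evicted vertices on the two sides. Losing one's place is worse than receiving a less preferred one, so it is reasonable to give these vertices extra votes.

**Definition 2.** *Let $s,t\in\{1,2,\dots,\infty\}$. A matching $M$ is* $(s,t)$-secure *if it is fairly popular and every matching $N$ satisfies*
$$\Delta(N,M)\le (s-1)\,\mathsf{ev}_A(N,M)+(t-1)\,\mathsf{ev}_B(N,M), \tag{1}$$
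*where $\infty\cdot0=0$.*

Thus $M$ must survive the ordinary election against each supporting matching. It must also survive the election against *every* matching in which evicted vertices of $A$ have $s$ votes and those of $B$ have $t$ votes. We have
$$\text{popular}=(1,1)\text{-secure}\ \subseteq\ (2,1)\text{-secure}\ \subseteq\ \cdots\ \subseteq\ (\infty,1)\text{-secure}\ \subseteq\ \text{fairly popular}.$$

Think of $A$ as a set of students. A matching is $(\infty,1)$-secure exactly when every matching that defeats it is non-supporting and takes away some student's place. For a $(2,1)$-secure matching, the margin of any defeat is moreover at most the number of evicted students. Since $\mathsf{ev}_A(N,M)\le\phi(M,N)$, this gives $\phi(N,M)\le2\phi(M,N)$ for all $N$. That is, $M$ has unpopularity factor at most 2, or is *quasi-popular* [6].

**Theorem 1.** *Let $G$ be a marriage instance with edge costs. Let $s$ be a positive even integer or $\infty$, and let $L=\min(s/2,n)$. A min-cost $(s,1)$-secure matching can be found by one minimum cut computation in a network of size $O(Lm)$. The convex hull of the $(s,1)$-secure matchings has an extended formulation of size $O(Lm)$.*

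*In particular, for $s=2$ the formulation has size $O(m)$, and for polynomially bounded integer costs the algorithm takes $m^{1+o(1)}$ deterministic time.*

By the inclusions above, the optimal cost lies between the optimal fairly popular cost and the optimal popular cost. Our method also strengthens both conclusions of the main theorem of [16] for fairly popular matchings themselves.

**Theorem 2.** *The fairly popular matching polytope of a marriage instance is the intersection of its matching polytope with an affine subspace of $\mathbb R^E$, which can be computed in polynomial time. So it has at most $m+n$ facets and is described by $O(m)$ constraints without extra variables.*

*Finding a min-cost fairly popular matching is the dual of a min-cost flow problem with $O(m)$ arcs. For polynomially bounded integer costs, it takes $m^{1+o(1)}$ expected time.*

### 1.2 Our other results

One might expect larger weights to make the problem easier. In fact, unless P = NP, Theorem 1 and its mirror image cover all the tractable cases.

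**Theorem 3.** *Fix $s,t\in\{1,2,\dots,\infty\}$. Suppose that both are at least 2, or that one is 1 and the other is an odd integer. Then finding a min-cost $(s,t)$-secure matching is NP-hard, even with costs in $\{0,1\}$. Moreover, there is an infinite family of instances in which the convex hull of these matchings has extension complexity $2^{\Omega(m/\log m)}$.*

The case $s=t=1$ is the known hardness of popular matchings [6,7].

The weight 2 in Theorem 1 cannot be lowered even to a real number $s\in(1,2)$. If some matching defeats $M$, then so does one that differs from $M$ along a single alternating path or cycle. That matching evicts at most one vertex of $A$ and wins by at least one vote. So for such $s$ and $t=1$, condition (1) is just popularity.

### 1.3 Related results

Apart from [16], the closest work is that of Faenza and Kavitha [6]. They proved that finding a min-cost quasi-popular matching is NP-hard, and gave two bicriteria algorithms. The first optimizes, through a linear-size formulation, over a class of matchings that is defined by an auxiliary graph and lies between the popular and the quasi-popular matchings. The second finds a quasi-popular matching that costs no more than any popular mixed matching.

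For $s=2$, Theorem 1 matches the guarantee and formulation size of their first algorithm. It also guarantees fair popularity, and is exact for a class defined by elections. We do not claim the cost bound of their second algorithm. They also showed that the dominant matching polytope, which has a compact extension, can have exponentially many facets. Theorem 2 rules this out for fairly popular matchings.

Kavitha, Király, Matuschke, Schlotter, and Schmidt-Kraepelin [18] studied *popularity with penalty* under one-sided preferences. There, extra weight goes to agents who gain a place as well as to those who lose one. Heeger and Cseh [12] studied voters with fixed weights. Min-cost popular maximum matchings were shown to be tractable in [17].

### 1.4 Our techniques

We start from the dual witnesses of [16,19], written as *levels* in the manner of [15,17]. Adding prefix sums along preference lists to these levels turns fair popularity into a system of difference constraints. This proves Theorem 2, without the colored edge copies and the disjunctive formulation of [16].

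Prefix sums were used for stable matchings by Teo and Sethuraman [22], and with dual witnesses by Huang and Kavitha [13]. Our variables also resemble the height functions of perfect matchings [21] and the rotation coordinates of stable matchings [1,14]. Treating components of both parities in one two-level system is an idea from [6].

A secure matching has two level functions, one for fair popularity and one for (1). The difficulty in Theorem 1 is that they may differ. We show that their difference is constant on the blocks of a Dulmage–Mendelsohn decomposition [5]. Our main lemma shows that the first function is almost rigid where blocks meet. One vector then encodes both functions, and all constraints become implications between 0/1 variables.

Theorem 3 is proved by a reduction from vertex cover. It uses the path and 4-cycle gadgets of [7], joined in a different way.

## 2 A Linear Description of Fairly Popular Matchings

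This section proves Theorem 2 and introduces the coordinates used for Theorem 1.

### 2.1 Levels

Let $V=A\cup B$. We identify matchings with their incidence vectors, and write edges as $(a,b)$ with $a\in A$. For $x\in\mathbb R^E$, let $x(v)$ be the sum of $x$ over the edges at $v$. Let $x(\succ_v e)$ be the sum over those that $v$ prefers to $e$. For $e=(a,b)$, define
$$w_x(e)=1-x_e-x(\succ_a e)-x(\succ_b e).$$
For a matching $M$, the value $w_M(e)$ is $1$ if both endpoints prefer $e$ to $M$, is $-1$ if both prefer $M$, and is $0$ otherwise. Counting votes and using linearity, we get
$$\Delta(N,x)=2\sum_{e\in N}w_x(e)-\sum_{v\text{ unmatched in }N}x(v) \tag{2}$$
for every matching $N$ and every $x$ in the matching polytope.

Let $E_p$ be the set of edges that lie in some supporting matching. We use four known facts.

- **(F1)** A matching is supporting iff it lies in $E_p$ and matches all stable vertices, iff no popular mixed matching defeats it [16, Theorem 2].
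- **(F2)** Every fairly popular matching is supporting [16, Remark 2].
- **(F3)** The set $E_p$ can be computed in linear time ([16, Section 3.1], using [4]).
- **(F4)** The linear-time algorithm of [15] returns a popular matching $D$ that matches every vertex incident with $E_p$.

Fact (F4) is the argument of [16, Claim 6], applied to $G$. The matching $D$ has a dual solution under which every edge at an unmatched vertex is slack. So $D$ defeats each matching that uses such an edge, and (F1) applies.

Throughout, a *component* is a connected component of $(V,E_p)$. It is *anchored* if it contains an unstable vertex.

By averaging, fix a popular mixed matching whose support covers $E_p$ and includes a stable matching. Let $x^*$ be its vector of edge probabilities. Then $x^*$ is positive exactly on $E_p$, and $x^*(v)=1$ exactly when $v$ is stable.

The next two lemmas put the witnesses of [16, Section 3] in the form we need.

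**Lemma 1.** *Let $x$ be in the matching polytope, with $\Delta(N,x)\le0$ for all supporting $N$. Then there is $\alpha\in\mathbb R^V$ such that $\alpha_a+\alpha_b=2w_x(a,b)$ for all $(a,b)\in E_p$, and $\alpha_u=-x(u)$ for all unstable $u$. If $x$ is integral, then $\alpha$ can be chosen integral.*

*Proof.* Give each $e\in E_p$ weight $2w_x(e)$, and add a loop of weight $-x(u)$ at each unstable vertex $u$. The max-weight perfect matching LP of this graph has a totally unimodular matrix. By (F1) and (2), its vertices are the supporting matchings $N$, with values $\Delta(N,x)\le0$.

The point $x^*$, completed with loops, has value $\Delta(x^*,x)\ge0$, so it is optimal. It is positive on every edge and loop. Hence every constraint is tight for any optimal dual solution $\alpha$. Total unimodularity gives the last claim. ∎

Consider the following system (P). Its variables are $x\in\mathbb R^E$, levels $\ell\in\mathbb R^V$, and a number $\lambda_C$ for each anchored component $C$.

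- **(P1)** $x\ge0$ on $E_p$, $x=0$ outside $E_p$, and $x(v)=1$ for all stable $v$.
- **(P2)** $\ell(b)-\ell(a)=w_x(a,b)$ for all $(a,b)\in E_p$.
- **(P3)** $\lambda_C\le1$, and $x(u)=\lambda_C$ for each unstable $u\in C$. Moreover, $\ell(u)=\lambda_C$ if this $u$ is in $A$, and $\ell(u)=0$ if it is in $B$.

**Lemma 2.** *A vector $x$ is a fairly popular matching if and only if it extends to an integral solution of* (P).

*Proof.* Let $x$ be fairly popular. Then (P1) holds by (F1) and (F2). Take an integral $\alpha$ from Lemma 1. Since $\alpha_a+\alpha_b$ is even on $E_p$, the values of $\alpha$ on a component $C$ have a common parity $\lambda_C\in\{0,1\}$. An unstable $u\in C$ has $\alpha_u=-x(u)\in\{0,-1\}$, so $x(u)=\lambda_C$. The integers
$$\ell(a)=\frac{\lambda_C-\alpha_a}{2},\qquad \ell(b)=\frac{\lambda_C+\alpha_b}{2}\qquad(a\in A\cap C,\ b\in B\cap C) \tag{3}$$
satisfy (P2) and (P3).

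Conversely, in an integral solution of (P), $x$ is a supporting matching by (F1). Put $\lambda_C=0$ on unanchored components and define $\alpha$ by (3). Then $\alpha$ satisfies the equations of Lemma 1. By (2), $\Delta(N,x)=\sum_v\alpha_v$ for every supporting $N$. Taking $N=x$ shows that this sum is 0. ∎

### 2.2 Corners

Let $e_1\succ_v\dots\succ_v e_d$ be the edges of $E_p$ at a vertex $v$, where $d=d_v$ may be 0. The *corners* of $v$ are the pairs $(v,0),\dots,(v,d_v)$. Think of $(v,j)$ as the gap after the first $j$ of these edges.

Given levels $\ell$ and a vector $x$ that vanishes outside $E_p$, define their *corner vector* $h$ by
$$h(a,j)=\ell(a)-\sum_{i\le j}x_{e_i}\quad(a\in A),\qquad h(b,j)=\ell(b)-1+\sum_{i\le j}x_{e_i}\quad(b\in B).$$

Let $e\in E$ have endpoint $v$, and suppose that $v$ prefers exactly $j$ edges of $E_p$ to $e$. Put $e_v^-=(v,j)$. Put $e_v^+=(v,j+1)$ if $e\in E_p$, and $e_v^+=(v,j)$ otherwise. Substitution gives, for every $e=(a,b)\in E$,
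$$x_e=h(e_a^-)-h(e_a^+)=h(e_b^+)-h(e_b^-), \tag{4}$$
$$\ell(b)-\ell(a)-w_x(e)=h(e_b^+)-h(e_a^-)=h(e_b^-)-h(e_a^+). \tag{5}$$

These identities lead to the following system (H) in the variables $h$ and $\lambda$.

- **(H1)** $h(e_b^+)=h(e_a^-)$ and $h(e_b^-)=h(e_a^+)$ for all $e=(a,b)\in E_p$.
- **(H2)** $h(e_a^-)\ge h(e_a^+)$ for all $e=(a,b)\in E_p$.
- **(H3)** $h(a,0)-h(a,d_a)=1$ for stable $a\in A$, and $h(b,d_b)-h(b,0)=1$ for stable $b\in B$.
- **(H4)** For each anchored $C$ we have $\lambda_C\le1$, and its unstable vertices $a\in A$ and $b\in B$ satisfy
$$h(a,0)=\lambda_C,\qquad h(a,d_a)=0,\qquad h(b,0)=-1,\qquad h(b,d_b)=\lambda_C-1.$$

**Lemma 3.** *Passing to corner vectors is an affine bijection from the solutions of* (P) *to those of* (H)*. It preserves integrality in both directions.*

*Proof.* By (4) and (5), the corner vector of a solution of (P) satisfies (H).

Given a solution of (H), put $\ell(a)=h(a,0)$, $\ell(b)=h(b,0)+1$, and $x_e=h(e_a^-)-h(e_a^+)$. Then $x$ vanishes outside $E_p$, and (H1) gives $x_e=h(e_b^+)-h(e_b^-)$. Summing along each list shows that $h$ is the corner vector of $(x,\ell)$. Now (H2) and (H3) give (P1), condition (H1) gives (P2), and (H4) gives (P3). The two maps are mutually inverse and have integer coefficients. ∎

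### 2.3 Proof of Theorem 2

Adding a constant to $\ell$ on an unanchored component does not affect (P). So fix the level of one vertex in each such component to be 0. The solution set is then bounded.

In corner coordinates, every constraint compares a variable, or a difference of two variables, with an integer. The matrix is therefore totally unimodular and the solution set is an integral polytope. By Lemmas 2 and 3, its projection to $x$ is the fairly popular matching polytope.

Project the solutions of the *equations* of (P) to $x$. This gives an affine subspace, which Gaussian elimination describes by at most $m$ equations. Given these equations, the inequalities of (P) say precisely that $x\ge0$ and $x(v)\le1$ for all $v$. This proves the first part.

There are $2|E_p|+n=O(m)$ corners, and (H) can be built in linear time by (F3). By (4), the cost is a linear function of $h$. Minimizing a linear function under difference constraints is dual to an uncapacitated min-cost flow problem with one arc per inequality. The coefficients of the objective become the demands, and we may cap every arc at the sum of their absolute values.

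For polynomially bounded integer costs, an optimal flow is found in $m^{1+o(1)}$ time [3]. Shortest-path distances in the residual graph of the uncapacitated network give an integral optimal $h$. They are found in near-linear expected time [2]. The matching is then read off from (4). ∎

## 3 Min-Cost Secure Matchings

We now prove Theorem 1. Section 3.1 gives certificates for (1), and Section 3.2 compares them with the levels of (P). Section 3.3 derives the algorithm. The proof of the main lemma is postponed to Section 3.4.

### 3.1 Certificates

Since $\Delta(N,M)\le n$, any weight above $2n$, including $\infty$, can be replaced by $2n$. So we take $s$ and $t$ to be finite.

An *$(s,t)$-certificate* for a matching $M$ is a vector $\ell\in\mathbb R^V$ with the following properties.

- **(C1)** $\ell(b)-\ell(a)\ge w_M(a,b)$ for all $(a,b)\in E$, with equality on $M$. In particular, partners have equal levels.
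- **(C2)** $\ell(v)=0$ if $v$ is unmatched in $M$.
- **(C3)** $-t/2\le\ell(v)\le s/2$ for all $v$.

**Lemma 4.** *A matching $M$ satisfies* (1) *for all $N$ if and only if it has an $(s,t)$-certificate. If $s$ is even and $t=1$, the certificate can be chosen in $\{0,1,\dots,s/2\}^V$. If a $(1,1)$-certificate satisfies* (C1) *strictly on an edge, then $M$ defeats every matching containing that edge.*

*Proof.* Give each $e\in E$ weight $2w_M(e)$ and add a loop at every vertex. The loop has weight $-s$ at a matched vertex of $A$, weight $-t$ at a matched vertex of $B$, and weight 0 at an unmatched vertex. By (2), a matching $N$ completed with loops has weight
$$\Delta(N,M)-(s-1)\,\mathsf{ev}_A(N,M)-(t-1)\,\mathsf{ev}_B(N,M).$$
So (1) says that $M$, which has weight 0, is a max-weight perfect matching.

By LP duality, this holds iff some feasible dual solution $\alpha$ is tight on the edges and loops of $M$. Substitute $\alpha_a=-2\ell(a)$ and $\alpha_b=2\ell(b)$. The conditions become (C1), (C2), and the bounds $\ell(a)\le s/2$ and $\ell(b)\ge-t/2$ at matched vertices. As partners have equal levels, these bounds amount to (C3).

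Rounding all levels up preserves (C1) and (C2), which proves the second claim. A perfect matching that uses a slack edge has weight below $\sum_v\alpha_v=0$, which proves the third. ∎

For the rest of this section, let $t=1$ and $s=2L$.

### 3.2 Comparing the two level functions

Call a component *open* if it is anchored and has at least one edge. By (F4), $D$ is perfect on each open component $C$. Form a digraph on $C$ with an arc $a\to b$ for each $(a,b)\in E_p$ and an arc $b\to a$ for each $(a,b)\in D$. Its strongly connected components are the *pieces* of $C$. An edge of $E_p$ joining two different pieces is a *link*.

For a link $e=(a,b)$, let $Z_e$ be the set of vertices reachable from $b$. Then $a\notin Z_e$, and no arc leaves $Z_e$. Hence:
$$\text{every edge of }E_p\text{ with exactly one end in }Z_e\text{ has its }B\text{-end there and is not in }D. \tag{6}$$
Call a vertex set *balanced* if it has equally many vertices in $A$ and $B$. By (6), $Z_e$ is balanced, and any perfect matching of $C$ within $E_p$ matches $A\cap Z_e$ onto $B\cap Z_e$. Thus *no such perfect matching contains a link*.

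**Lemma 5.** *Let $(M,\ell^0,\lambda)$ be an integral solution of* (P)*, let $\ell\ge0$ be a certificate for $M$, and put $\sigma=\ell-\ell^0$.*

1. *On each unanchored component, $\sigma$ is constant.*
2. *On each anchored component $C$ we have $\sigma\ge0$, and $\sigma=0$ if $\lambda_C=0$.*
3. *On each piece, $\sigma$ is constant.*

*Proof.* By (C1) and (P2), $\sigma(b)\ge\sigma(a)$ for all $(a,b)\in E_p$, with equality on $M$. By (C2) and (P3), $\sigma$ is 0 at unmatched vertices. We use the following observation.

(∗) Let $Z$ be a nonempty balanced subset of a component $C$. Suppose that one side of $Z$ consists of stable vertices whose $E_p$-neighbors all lie in $Z$. Then $Z=C$.

Indeed, every supporting matching matches that side onto the other side of $Z$. So no edge of $E_p$ leaves $Z$.

For part 1, apply (∗) to the $B$-side of the set on which $\sigma$ attains its minimum over $C$. This set is balanced because it is a union of edges of $M$.

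For part 2, let $Z=\{v\in C:\sigma(v)<0\}$. This set is a union of edges of $M$, and it contains all $E_p$-neighbors of its $B$-side. That side is stable, since an unstable $b$ has $\sigma(b)=\ell(b)\ge0$. If $Z\ne\emptyset$, then $Z=C$ by (∗). A stable matching would then match all of $C$, although $C$ is anchored. So $\sigma\ge0$ on $C$.

If $\lambda_C=0$, all unstable vertices of $C$ are unmatched. So $\{v\in C:\sigma(v)>0\}$ is a balanced set of stable vertices, and it is not all of $C$. It is empty by (∗), applied to its $A$-side.

For part 3, we may assume $\lambda_C=1$. Both $M$ and $D$ are then perfect on $C$, so the sum of $\sigma(b)-\sigma(a)$ over their edges in $C$ is the same. It is 0 for $M$, and all terms are nonnegative. Hence $\sigma(a)=\sigma(b)$ on the edges of $D$ in $C$. So $\sigma$ is nondecreasing along all arcs, and is constant on each piece. ∎

In an open component, call the following corners *frame corners*:

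- the four corners $e_a^\pm,e_b^\pm$ of each link $e=(a,b)$;
- the corners $(u,0)$ and $(u,d_u)$ of each unstable vertex $u$.

Every piece has a frame corner. It is either incident with a link, or it is the whole component and contains an unstable vertex.

The matching $D$ is fairly popular. Let $\bar h$ be the corner vector of an integral solution of (P) that extends $D$. In this solution, $\lambda_C=1$ on all open components. The following is our main lemma.

**Lemma 6.** *If $(h,\lambda)$ solves* (H) *and $f$ is a frame corner of an open component $C$, then*
$$0\le \bar h(f)-h(f)\le1-\lambda_C .$$

To see its use, consider the corner vector of a certificate at a frame corner. It can lie below $\bar h$ only if $\lambda_C=0$, and the shift $\sigma$ can push it above $\bar h$ only if $\lambda_C=1$. The two effects never cancel, so we can recover both from a single number.

### 3.3 Proof of Theorem 1

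We define a system (S). It has an integer variable $h(f)\in[-1,L]$ for each corner, and a variable $\lambda_C\in\{0,1\}$ for each open component. For a frame corner $f$, write
$$\mathsf{up}(f)=\max\{h(f)-\bar h(f),0\},\qquad \mathsf{down}(f)=\max\{\bar h(f)-h(f),0\}.$$

- **(S1)** The levels $\ell(a):=h(a,0)$ and $\ell(b):=h(b,0)+1$ lie in $[0,L]$. They equal 0 at vertices not incident with $E_p$.
- **(S2)** (H2) and (H3) hold, and (H1) holds for each edge of $E_p$ that is not a link.
- **(S3)** $h(e_b^+)\ge h(e_a^-)$ for all $e=(a,b)\in E$.
- **(S4)** All frame corners of a piece have the same value of $\mathsf{up}$. If this value is positive for a piece of $C$, then $\lambda_C=1$.
- **(S5)** Each link $e=(a,b)$ satisfies $\mathsf{down}(e_b^+)=\mathsf{down}(e_a^-)$ and $\mathsf{down}(e_b^-)=\mathsf{down}(e_a^+)$.
- **(S6)** The unstable vertices $a\in A$ and $b\in B$ of an open component $C$ satisfy
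$$\mathsf{down}(a,0)=\mathsf{down}(b,d_b)=1-\lambda_C,\qquad \mathsf{down}(a,d_a)=\mathsf{down}(b,0)=0.$$

**Lemma 7.** *The vectors $x$ given by $x_e=h(e_a^-)-h(e_a^+)$, as $(h,\lambda)$ ranges over the solutions of* (S)*, are exactly the $(2L,1)$-secure matchings.*

*Proof.* Let $M$ be $(2L,1)$-secure. Take $(\ell^0,\lambda)$ from Lemma 2 and a certificate $\ell\in\{0,\dots,L\}^V$ from Lemma 4. Let $h^0$ and $h$ be the corner vectors of $(M,\ell^0)$ and $(M,\ell)$. Then $h$ takes values in $[-1,L]$, and $h=h^0+\sigma(v)$ at the corners of each vertex $v$.

The certificate gives (S1), and by (5) it gives (S3). By Lemma 5, $\sigma$ agrees at the two ends of each edge of $E_p$ that is not a link. So (S2) passes from $h^0$ to $h$.

Let $f$ be a frame corner of a vertex $v\in C$. Then
$$h(f)-\bar h(f)=\sigma(v)-\bigl(\bar h(f)-h^0(f)\bigr).$$
By Lemmas 5 and 6, both $\sigma(v)$ and $\bar h(f)-h^0(f)$ are nonnegative. The first vanishes if $\lambda_C=0$, and the second vanishes if $\lambda_C=1$. Therefore
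$$\mathsf{up}(f)=\sigma(v),\qquad \mathsf{down}(f)=\bar h(f)-h^0(f).$$
Now (S4) follows from Lemma 5. Conditions (S5) and (S6) follow from (H1) and (H4), applied to both $\bar h$ and $h^0$.

Conversely, let $(h,\lambda)$ solve (S). For a vertex $v$ in a piece, let $\sigma(v)$ be the common value of $\mathsf{up}$ on that piece. Let $\sigma(v)=0$ for all other vertices, and put $\lambda_C=0$ on single-vertex components. Define $h^0$ by subtracting $\sigma(v)$ from $h$ at the corners of each vertex $v$. At every frame corner we have $h^0(f)=\bar h(f)-\mathsf{down}(f)$.

We check that $(h^0,\lambda)$ solves (H). The subtraction preserves (S2). On links, (H1) follows from (S5) and from (H1) for $\bar h$. Condition (H4) follows from (S6) on open components, and from (S1) on single-vertex components.

By Lemmas 2 and 3, $h^0$ is the corner vector of a fairly popular matching $M$ with some levels $\ell^0$ satisfying (P). The subtraction does not change differences at a vertex, so $M=x$. Also, $h$ is the corner vector of $(M,\ell)$, where $\ell=\ell^0+\sigma$.

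It remains to show that $\ell$ is a certificate.

- The inequalities of (C1) follow from (S3) and (5).
- Equality holds on an edge of $M$ if $\sigma$ agrees at its ends. By (S4), $\sigma$ can be nonzero only on an open component with $\lambda_C=1$. There $M$ is perfect, so it contains no link.
- An unmatched vertex lies in a component with $\lambda_C=0$, so both $\ell^0$ and $\sigma$ vanish at it. This gives (C2).
- Condition (C3) follows from (S1).

So $M$ is $(2L,1)$-secure by Lemma 4. ∎

**The network.** For each variable $z$ of (S) and each integer $k$ in its range, introduce a 0/1 variable $[z\ge k]$. Impose $[z\ge k+1]\Rightarrow[z\ge k]$, and treat statements that are always true or always false on the range as constants. Then $z$ is an affine function of these variables.

Each constraint of (S) is a conjunction of implications and fixed values:

- A constraint $z'\ge z+c$ says that $[z\ge k]\Rightarrow[z'\ge k+c]$ for all $k$.
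- The equation $\mathsf{up}(f)=\mathsf{up}(f')$ says that $[h(f)\ge\bar h(f)+k]\Leftrightarrow[h(f')\ge\bar h(f')+k]$ for all $k\ge1$. The equation $\mathsf{down}(f)=\mathsf{down}(f')$ says the same for all $k\le0$.
- The second part of (S4) says that $[h(f)\ge\bar h(f)+1]\Rightarrow[\lambda_C\ge1]$.
- The equation $\mathsf{down}(f)=1-\lambda_C$ says that $h(f)\ge\bar h(f)-1$ and $[h(f)\ge\bar h(f)]\Leftrightarrow[\lambda_C\ge1]$.
- The remaining constraints are bounds on single variables.

In (S4), it suffices to list the frame corners of each piece and equate consecutive ones. So there are $O(m)$ constraints, each giving $O(L)$ implications. They can be built in $O(Lm)$ time, because $E_p$, $D$, and the pieces take linear time, and $\bar h$ is obtained by propagating (P2) along spanning trees.

Write each implication $\xi\Rightarrow\xi'$ as $\xi\le\xi'$, and relax all variables to $[0,1]$. This system is totally unimodular, and $x$ is an affine function of its variables. By Lemma 7, it is an extended formulation of size $O(Lm)$ for the convex hull of the $(2L,1)$-secure matchings.

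Minimizing the cost over its 0/1 points is a minimum-weight closure problem. This is one minimum cut problem of the same size [20]. For $L=1$ and polynomially bounded integer costs, the deterministic algorithm of [3] solves it in $m^{1+o(1)}$ time. This proves Theorem 1, given Lemma 6. ∎

### 3.4 Proof of Lemma 6

At the first and last corners of an unstable vertex, (H4) shows that $\bar h-h$ is $0$ or $1-\lambda_C$. So consider the corners of a link $e_0$, and let $Z=Z_{e_0}$.

The idea is to sum a monotone function of $\bar h-h$ along all the preference lists in $Z$. Only the edges that enter $Z$ survive in this sum, and their terms all have the same sign. We first perturb $h$ so that each of these edges has positive $x$-value.

Apply Lemma 1 to $x^*$, and put $\ell^*(a)=-\alpha_a/2$ and $\ell^*(b)=\alpha_b/2$. The corner vector $h^*$ of $(x^*,\ell^*)$ satisfies (H1)–(H3). For $0<\varepsilon<1$, so does $h_\varepsilon=(1-\varepsilon)h+\varepsilon h^*$. Its edge vector $x^\varepsilon$, given by (4), is positive on all of $E_p$. Put $g=\bar h-h_\varepsilon$.

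Let $I_\varepsilon$ be the smallest closed interval that contains $[0,1-\lambda_C]$ and the values $g(u,0)$ and $g(u,d_u)$ for all unstable $u\in C$. As $\varepsilon\to0$, its endpoints tend to $0$ and $1-\lambda_C$. Let $\Phi(r)$ be the signed distance from $r$ to $I_\varepsilon$, negative on the left of the interval and positive on the right. Then $\Phi$ is nondecreasing, and it takes equal values at two distinct points only if both lie in $I_\varepsilon$.

Every $v\in C$ satisfies $\Phi(g(v,d_v))=\Phi(g(v,0))$. For stable $v$, the arguments are equal by (H3). For unstable $v$, both lie in $I_\varepsilon$. Telescoping along each list gives
$$\sum_{v\in Z}\ \sum_{e\in E_p,\ e\ni v}\Bigl(\Phi(g(e_v^+))-\Phi(g(e_v^-))\Bigr)=0. \tag{7}$$

The vector $g$ satisfies the equations (H1). So the two terms of an edge with both ends in $Z$ cancel. By (6), any other edge $e=(a,b)$ that appears in (7) has $b\in Z$ and $e\notin D$. For this edge, (4) gives
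$$g(e_b^+)-g(e_b^-)=0-x^\varepsilon_e<0 .$$
Thus every remaining term of (7) is at most 0, and so each of them equals 0.

One of these terms belongs to $e_0$. Its two values of $g$ are distinct, so both lie in $I_\varepsilon$. By (H1), the other two corners of $e_0$ carry the same two values. Letting $\varepsilon\to0$ proves the lemma. ∎

## 4 Hardness for the Remaining Weights

This section proves Theorem 3. By symmetry between $A$ and $B$, there are two cases. Each uses three parameters $k,j,r$.

- **Case 1:** $s,t\ge2$. Put $(k,j,r)=(1,1,0)$. An infinite weight is replaced by $2n$, as in Section 3.1.
- **Case 2:** $t=1$ and $s=2\rho+1$ for an integer $\rho\ge0$. Put $(k,j,r)=(\rho+2,2,1)$.

Let $H=(V_H,E_H)$ be an instance of vertex cover, with its edges oriented arbitrarily.

**The gadgets.** For each $u\in V_H$, take a path $a_u,b'_u,a'_u,b_u$ in which $a'_u$ and $b'_u$ prefer each other to the ends of the path. The path is *inactive* when it is matched by $\{(a'_u,b'_u)\}$. It is *active* when it is matched by $\{(a_u,b'_u),(a'_u,b_u)\}$.

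A *square* is a 4-cycle on $p,p'\in A$ and $q,q'\in B$. Both $p$ and $p'$ prefer $q$ to $q'$, and both $q$ and $q'$ prefer $p$ to $p'$. The square is *inactive* when it is matched by $\{(p,q),(p',q')\}$. It is *active* when it is matched by $\{(p,q'),(p',q)\}$.

For each $(u,v)\in E_H$, take a new *chain* of $k$ squares, indexed by $1,\dots,k$, and add the *connectors*
$$(p'_i,q'_{i+1})\ \ (1\le i<k),\qquad (p'_1,b'_u),\qquad (a'_v,q'_j).$$
Vertices of $A$ rank their connectors above their gadget edges, and vertices of $B$ rank them below. The order among connectors is arbitrary.

Give cost 1 to the edges $(a_u,b'_u)$ and $(p_i,q_i)$, and cost 0 to all other edges. Call a matching *standard* if every gadget is active or inactive in it. Its cost is the number of active paths plus the number of inactive squares. Every connector $e$ has $w_M(e)=0$ for every standard $M$.

For a standard matching, (C1) and (C2) say exactly the following.

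- An inactive path has all its levels equal to 0.
- An active path has $\ell(a_u)=\ell(b'_u)\ge\ell(a'_u)+1=\ell(b_u)+1$.
- Square $i$ has a *bottom* $\beta_i=\ell(p_i)=\ell(q'_i)$ and a *top* $\tau_i=\ell(p'_i)=\ell(q_i)$. The difference $\tau_i-\beta_i$ is 1 if the square is active and 0 if it is inactive.
- The chain of $(u,v)$ satisfies
$$\tau_i\le\beta_{i+1}\ \ (1\le i<k),\qquad \tau_1\le\ell(b'_u),\qquad \ell(a'_v)\le\beta_j. \tag{8}$$

For the third item, note that both unused edges of an inactive square have $w_M=0$. In an active square, $w_M(p,q)=1$ and $w_M(p',q')=-1$.

**Lemma 8.** *The fairly popular matchings of this instance are exactly the standard matchings.*

*Proof.* The matching with all gadgets inactive is stable. So the unstable vertices are the vertices $a_u$ and $b_u$.

Let $P$ have all paths active and all squares inactive. Give each path the levels $\pm\frac12$. Give the $i$-th square of each chain the level $\varepsilon_i$, where $0<\varepsilon_1<\dots<\varepsilon_k<\frac12$. This is a $(1,1)$-certificate that is strict on every connector. By Lemma 4, $P$ is popular and defeats every matching containing a connector.

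By (F1), a supporting matching therefore avoids the connectors and matches all stable vertices, so it is standard. By (F2), every fairly popular matching is standard.

Conversely, the two states of any gadget tie with two votes each. So a standard matching ties with every standard matching, and hence with every supporting matching. ∎

**Lemma 9.** *In an $(s,t)$-secure matching, every chain has at least $r$ inactive squares. The chain of $(u,v)$ has at least $r+1$ if the paths of $u$ and $v$ are both inactive.*

*Conversely, for every vertex cover $W$ of $H$, there is an $(s,t)$-secure matching whose active paths are those of $W$ and whose chains each have exactly $r$ inactive squares.*

*Proof.* By Lemmas 4 and 8, the secure matchings are the standard matchings that have a certificate. If the paths of $u$ and $v$ are both inactive, then (8) gives $\tau_1\le0\le\beta_j$.

*Case 1.* The inequality $\tau_1\le0\le\beta_1$ forces the only square of the chain to be inactive. This proves the first part.

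Given $W$, give the active paths levels $\pm1$ and make all squares active. For the edge $(u,v)$, take $(\beta_1,\tau_1)=(0,1)$ if $u\in W$. Otherwise $v\in W$, and we take $(\beta_1,\tau_1)=(-1,0)$. Then (8) holds, and (C3) holds because $s,t\ge2$.

*Case 2.* All levels lie in $[-\frac12,\rho+\frac12]$. By (8), at most $\rho+1$ of the $\rho+2$ squares in a chain are active.

Suppose that $\tau_1\le0\le\beta_2$. Then the first square lies in $[-\frac12,0]$, so it is inactive. The other $\rho+1$ squares lie in $[0,\rho+\frac12]$, so at most $\rho$ of them are active. This proves the first part.

Given $W$, give the active paths levels $\pm\frac12$. In each chain put $\beta_1=-\frac12$ and $\beta_{i+1}=\tau_i$.

- If $u\in W$, make only square 2 inactive. Then $\tau_1=\beta_2=\frac12$.
- Otherwise $v\in W$, and we make only square 1 inactive. Then $\tau_1=\beta_2=-\frac12$.

In both situations, (8) holds and $\tau_k=\rho+\frac12=s/2$. ∎

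**Proof of Theorem 3.** Let $\mathsf{vc}(H)$ be the minimum size of a vertex cover. Consider a secure matching, and let $W$ be the set of vertices of $H$ whose paths are active. By Lemma 9, its cost is at least
$$r|E_H|+|W|+|\{\text{edges of }H\text{ not covered by }W\}|\ \ge\ r|E_H|+\mathsf{vc}(H).$$
The same lemma shows that the right side is attained. This proves NP-hardness.

Requiring exactly $r$ inactive squares in every chain defines a face of the convex hull of the secure matchings. By Lemma 9, the coordinates of the edges $(a'_u,b'_u)$ project this face onto the independent set polytope of $H$.

Göös, Jain, and Watson [11] give bounded-degree graphs on $\nu$ vertices whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. For these graphs and fixed $s,t$, our instance has $m=\Theta(\nu)$ edges. Taking faces and projections does not increase extension complexity, so the lower bound follows. ∎

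*Remark 1.* Here is the example promised in Section 1. Take a single chain of $k\ge2$ squares, with the connectors $(p'_i,q'_{i+1})$ and the costs above, and with no paths. Add the edge $(p'_k,q'_1)$, ranked last by both its endpoints.

The levels $\varepsilon_i$ from Lemma 8 are strict on this edge too. So the fairly popular matchings are again the standard ones, and the only one of cost 0 has all squares active. Compare it with the perfect matching formed by the edges $(p_i,q_i)$, the connectors, and $(p'_k,q'_1)$. Only $q'_1,\dots,q'_k$ and $p'_k$ prefer the former. The other $3k-1$ vertices prefer the latter.

## 5 Conclusions

In a marriage instance, fair popularity can be strengthened considerably without losing exact optimization. We can also require that the matching lose no election once evicted vertices on one side have two votes. The resulting matchings are quasi-popular, their polytope has a linear-size extension, and a cheapest one is found by a single minimum cut. For integer or infinite eviction weights, the problem is polynomial when one weight is 1 and the other is even or infinite, and is NP-hard otherwise. The fairly popular matching polytope itself needs no extra variables.

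Our formulation for $(\infty,1)$-secure matchings has size $O(mn)$. We leave open whether one of size $O(m)$ exists.
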